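# Rare Probability Estimation under Polynomial Mixing: An Exact Resolution Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the total probability of the symbols seen at most $r$ times can be estimated with vanishing relative error from one stretch of a stationary sequence over a countable alphabet. Suppose that the $\beta$-mixing coefficients are bounded by the tail $\mathbf P\{L>k\}$ of a positive integer random variable $L$, and that this tail decays at least polynomially. We show that the answer is governed by the root $w_n$ of
$$w=\mathbf E\,e^{-nw/L}.$$
Uniformly over all such sources, with no condition on the marginal distribution, rare probabilities of size at least $u_n$ can be estimated consistently in probability if and only if $u_n/w_n\to\infty$. A single self-tuned block version of the Good-Turing estimator achieves this for every such mixing bound. We then treat regularly varying marginals of index in $(0,1)$. The class of sources with a given tail and a given mixing bound admits a consistent estimator if and only if the bound at lag $k$ is negligible compared with the probability outside the $k$ most likely symbols.

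**Keywords:** Rare events, Good-Turing, multiplicative consistency, mixing, regular variation

## 1. Introduction

Natural language has a heavy-tailed vocabulary, and it also has memory: a rare word may be absent from a thousand pages and then fill a chapter. The first property supplies many examples from which to learn about rare events. The second makes those examples less informative. How do the two balance?

Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence, or *source*, over a countable alphabet, with unknown marginal $p=(p_j)$. We observe $X_1,\dots,X_n$. Let $B_{n,r}$ be the set of symbols that occur exactly $r$ times. The *rare probabilities* and their cumulative versions are
$$M_{n,r}:=p(B_{n,r}),\qquad M_{n,0\to r}:=M_{n,0}+\dots+M_{n,r}.$$
Thus $M_{n,0\to r}$ is the chance that a token of an independent test text was seen at most $r$ times in training, and $M_{n,0}$ is the missing mass. These quantities tend to zero, so we want the ratio of estimate to truth to tend to one.

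For independent samples, Ohannessian and Dahleh (2012) proved that the estimator of Good (1953) has this property under regularly varying heavy tails, and that it can fail for geometric tails. They presented independence as a first step toward language models, drew a parallel with extreme value theory, and asked for necessary conditions. Ben-Hamou et al. (2017) widened the sufficient conditions, Mossel and Ohannessian (2019) showed that no estimator works for every distribution, and Ayed et al. (2018) studied rates.

Even mild dependence changes the problem. If each independent draw is written two or three times according to a fair coin, the sample has at most two singletons, and the Good-Turing estimate of the missing mass is at most $2/n$ whatever the tail.

We obtain two necessary and sufficient conditions for dependent sources.

1. **Arbitrary marginals (Theorems 4 and 7).** Each polynomially decaying bound on the $\beta$-mixing coefficients has an explicit resolution limit $w_n$. Uniformly over the sources obeying the bound, $M_{n,0\to r}$ can be estimated in relative error at the levels of larger order than $w_n$, and at no others. The estimator does not need to know the bound.

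2. **Regularly varying marginals (Theorem 8).** Fix a tail of index $\alpha\in(0,1)$, and let $T(k)$ be the probability outside the $k$ most likely symbols. The sources with this tail and with mixing coefficients at most $b(k)$ admit a consistent estimator if and only if $b(k)=o(T(k))$.

Heavier tails therefore tolerate longer memory. When $\alpha>1/2$, the mixing coefficients need not even be summable.

Earlier work on dependent samples mostly concerns additive error. Chandra et al. (2021) studied Good-Turing on Markov chains. Pananjady et al. (2024) introduced leave-a-window-out estimation, with mean squared error of order $t_{\rm mix}/n$ up to a logarithm. Skorski (2026) removed the logarithm by using disjoint blocks with buffers. Nakul et al. (2025) treated all counts under exponential strong mixing, and Nakul et al. (2026) treated next-token functionals.

The results closest to ours are a bound of Nakul et al. (2025) and a single-window bound of Skorski (2026), both of which improve when the expected rare probabilities are small. They assume exponential mixing and a window chosen from the mixing time, and they do not locate the point at which relative estimation becomes impossible. Our block statistic is a variant of the ones in these papers. To our knowledge, the resolution limit, the two characterizations, and the trimming argument behind them are new.

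Section 2 defines the resolution limit and states the impossibility result. Section 3 gives multiplicative error bounds, first for independent documents and then for mixing sources. Section 4 constructs the estimator and treats heavy tails. Section 5 is a summary. Standard tools are in Appendix A, and complete proofs are in Appendix B.

#### Notation

We write $f\sim g$ for $f/g\to1$, and $f\asymp g$ when the ratio stays between positive constants. Logarithms are natural unless a base is shown. The integer $r\ge0$ is fixed, and we often shorten $M_{n,0\to r}$ to $M$.

## 2. A Limit on What Any Estimator Can Resolve

The coefficient $\beta(k)$ of a source is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

**Definition 1 (Envelope)** *An* envelope *is a non-increasing sequence $b$ with $b(0)=1$ and $b(k)\to0$. It is* polynomial *if $b(k)=O(k^{-\gamma})$ for some $\gamma>0$. The class $\mathcal S(b)$ consists of all stationary sources with $\beta(k)\le b(k)$ for every $k\ge1$.*

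Faster decay, such as exponential decay, counts as polynomial.

**Definition 2 (Consistency)** *An estimator $\hat M$ of $M=M_{n,0\to r}$ is* consistent *for a source if $\hat M/M\to1$ in probability. It* resolves *a positive sequence $u_n$ on $\mathcal S(b)$ if, for every $\epsilon>0$,*
$$\sup_{\mathcal S(b)}\mathbf P\left\{M\ge u_n,\ \left|\hat M/M-1\right|>\epsilon\right\}\to0.$$

**Definition 3 (Resolution Limit)** *Let $L$ be a positive integer random variable with $\mathbf P\{L>k\}=b(k)$. The* resolution limit *$w_n$ is the unique positive root of*
$$w=\mathbf E\,e^{-nw/L}.\tag{1}$$
*We put $W=W_n:=nw_n$.*

An event of probability $w$ that arrives in runs of length $L$ is missed by $n$ observations with probability about $e^{-nw/L}$. Equation (1) sets this probability equal to $w$. Here are three examples.

| Envelope $b(k)$ | Order of $w_n$ |
|---|---|
| zero for large $k$ | $(\log n)/n$ |
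| $e^{-k/\tau}$, with $\tau$ fixed | $(\log n)^2/n$ |
| $(1+k)^{-\gamma}$ | $n^{-\gamma/(1+\gamma)}$ |

**Theorem 4** *Let $b$ be any envelope and let $r\ge0$. If $u_n/w_n$ does not tend to infinity, then no estimator of $M_{n,0\to r}$ resolves $u_n$ on $\mathcal S(b)$.*

**Proof sketch** Equation (1) selects a run length. We fill the source with symbols that arrive in runs of this length, using so many that, with constant probability, one of them is seen at most $r$ times by accident. The sample cannot distinguish this accident from that symbol having a much smaller probability. ■

## 3. Multiplicative Error Bounds

For independent samples, one shows that $M$ and its estimate both concentrate around the same mean. That plan is unsuitable here. Imagine a large group of symbols whose probability comes from long, infrequent runs. Suppose also that, about once in $n$ positions, the source emits a list naming each of them once. Whether this list falls in the sample can change $M$ by orders of magnitude. We therefore compare the estimate directly with the random target, one order of magnitude at a time.

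### 3.1. Independent Documents

Let $C_1,\dots,C_m$ be i.i.d. vectors of non-negative integer counts, indexed by a countable set $A$, with finite sizes $S_d=\sum_jC_d(j)$. We call them *documents*. Dependence inside a document is unrestricted. Fix thresholds $r_j\in\{0,\dots,r\}$, and put
$$U=\Big\{j:\sum_{e}C_e(j)\le r_j\Big\},\qquad U_d=\Big\{j:\sum_{e\ne d}C_e(j)\le r_j\Big\}.$$
The target and its leave-one-out estimate are
$$N=m\sum_{j\in U}\mathbf E[C_1(j)],\qquad \hat N=\sum_{d=1}^m\sum_{j\in U_d}C_d(j).$$

**Theorem 5** *Let $m\ge4$, and suppose that $K>0$ satisfies*
$$m\,\mathbf E\big[S_1e^{-K/S_1}\big]\le K,\tag{2}$$
*where the integrand is zero when $S_1=0$. Then, for all $V>0$ and $\epsilon\in(0,1)$,*
$$\mathbf P\{N\le V,\ |\hat N-N|>\epsilon V\}\le c_r\,\epsilon^{-2}\sqrt{K/V},$$
*where $c_r$ depends only on $r$.*

**Proof sketch** We mark each token with the size of its document, and trim $U_d$ to expected count at most $2V$, retaining the largest marks first. Whatever enters a trimmed set then has a mark no larger than that of the mass it replaces, which controls the variance. Trimming alters the contribution of a document only if that document alone removes much of the remaining mass. The same ordering bounds the total effect of such documents. ■

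### 3.2. Mixing Sources

Let $\Lambda=\lceil\log^5n\rceil$, and let $g_{\max}$ be the largest power of two not exceeding $ne^{-\sqrt{\log n}}$. For $g\in\{1,2,4,\dots,g_{\max}\}$, put
$$h=(\Lambda-1)g,\qquad m=\lfloor n/(2\Lambda g)\rfloor .$$
For $d=1,\dots,2m$, let the block $I_d$ consist of the $h$ positions following $(d-1)\Lambda g$. Consecutive blocks are separated by gaps of length $g$. Uniformly in $g$, we have $2mh/n\to1$, and $m$ grows faster than every power of $\log n$. For large $n$, define
$$G(g)=\frac1{2mh}\sum_{d=1}^{2m}\#\Big\{i\in I_d:\ X_i\text{ occurs at most $r$ times in }\bigcup_{e\ne d}I_e\Big\}.\tag{3}$$

**Theorem 6** *Fix a polynomial envelope $b$, an integer $r\ge0$, and $\epsilon\in(0,1)$. Uniformly over sources in $\mathcal S(b)$, powers of two $g\in[W,g_{\max}]$, and $V\in[g,n]$,*
$$\mathbf P\{nM\le4V,\ n|G(g)-M|>\epsilon V\}=O\Big(\sqrt{W/g}+\log^{-2}n\Big).$$

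**Proof sketch** We show that discarding the gaps changes $M$ by a factor close to one, and then replace the blocks by independent copies. Given half of the blocks, only symbols that are rare in that half remain relevant. Restricted to those symbols, the other blocks are documents satisfying (2) with a small $K$. ■

## 4. Consistent Probability Estimation

### 4.1. A Self-Tuned Estimator

Theorem 6 suggests a gap of length about $nM$. We find such a gap from the data:
$$\hat g:=\max\{g\in\{1,2,4,\dots,g_{\max}\}:nG(g)\ge g\},\qquad \hat M_{n,0\to r}:=G(\hat g).\tag{4}$$
The estimate is zero if no $g$ qualifies, or if $n$ is too small for (3) to be defined.

**Theorem 7** *Fix a polynomial envelope $b$, an integer $r\ge0$, and $\epsilon>0$. The estimator (4) satisfies, uniformly in $u>0$,*
$$\sup_{\mathcal S(b)}\mathbf P\left\{M_{n,0\to r}\ge u,\ \left|\frac{\hat M_{n,0\to r}}{M_{n,0\to r}}-1\right|>\epsilon\right\}=O\left(\sqrt{\frac{w_n}{u}}+\frac1{\log n}\right).\tag{5}$$
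*Consequently, some estimator resolves $u_n$ on $\mathcal S(b)$ if and only if $u_n/w_n\to\infty$, and in that case (4) does so.*

In particular, (4) is consistent for every source in $\mathcal S(b)$ for which $M_{n,0\to r}/w_n\to\infty$ in probability.

### 4.2. Regularly Varying Heavy Tails

Let $\nu(x)=\#\{j:p_j\ge x\}$. A distribution is *regularly varying* with index $\alpha\in(0,1)$ if $\nu(x)\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, with $\ell$ slowly varying. Fix such a distribution, ordered so that $p_1\ge p_2\ge\cdots$, and put $T(k)=\sum_{j>k}p_j$.

Let $\mathcal R(p,b)$ consist of the sources in $\mathcal S(b)$ whose marginal has a counting function asymptotic to $\nu$. An estimator designed for this class may use $\alpha$, $\ell$ and $b$.

**Theorem 8** *Let $p$ be regularly varying with index $\alpha\in(0,1)$, and let $b$ be any envelope. The following are equivalent.*

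*(a) $b(k)/T(k)\to0$.*

*(b) For every $r\ge0$, the estimator (4) is consistent for every source in $\mathcal R(p,b)$.*

*(c) For some $r\ge0$, some estimator of $M_{n,0\to r}$ is consistent for every source in $\mathcal R(p,b)$.*

No uniformity is required in (c). When (a) fails, each estimator fails on one fixed source.

For $p_j\propto j^{-1/\alpha}$ and $b(k)\asymp k^{-\gamma}$, the condition is $\gamma>1/\alpha-1$, and equality is not enough. At the index $\alpha=3/4$ used in the simulations of Ohannessian and Dahleh (2012), the threshold is $\gamma=1/3$.

Overlapping word sequences are dependent even when the words are independent. Theorem 7 covers them without any regularity assumption on their own distribution.

**Corollary 9** *Assume (a), take a source in $\mathcal R(p,b)$, and fix $q\ge1$ and $r\ge0$. Applied to the $q$-grams $(X_i,\dots,X_{i+q-1})$, $1\le i\le n$, the estimator (4) is consistent for their cumulative rare probability.*

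Under (a), the difference $\hat M_{n,0\to r}-\hat M_{n,0\to r-1}$ estimates $M_{n,r}$ with error $o(M_{n,0\to r})$ in probability. It is therefore consistent whenever $M_{n,0\to r}/M_{n,r}$ is bounded in probability. Some proviso is needed: in the repetition example of the introduction, $M_{n,1}=0$ with probability tending to one.

## 5. Summary

Under a polynomial bound on the $\beta$-mixing coefficients, equation (1) determines how small a cumulative rare probability can be and still be estimated uniformly in relative error. One estimator attains this limit for all such bounds and all marginals. For regularly varying tails of index in $(0,1)$, consistent estimation is possible exactly when the mixing bound decays faster than the ranked tail. This gives the discrete theory a counterpart to the extension of extreme value theory to stationary sequences (Leadbetter, 1974).

Our convergence statements hold in probability, and we do not determine the threshold for almost sure consistency. We also leave open whether (1) remains the limit for envelopes that decay more slowly than every power. The choices of $\Lambda$ and $g_{\max}$ serve the asymptotic argument and are not recommendations for practical sample sizes.

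## Appendix A. Preliminaries

### A.1. Coupling and Standard Inequalities

**Lemma 10 (Berbee, 1979)** *Let $J_1,\dots,J_q$ be intervals at mutual distances at least $k$. On an enlarged probability space there are independent vectors $X^*_{J_l}$, distributed as $X_{J_l}$, such that $\mathbf P\{X^*_{J_l}\ne X_{J_l}\}\le\beta(k)$ for each $l$. In particular, the joint law of the $X_{J_l}$ is within $q\beta(k)$ of the product law in total variation.*

Markov's inequality applied to $2^{-\mathrm{Bin}(q,\theta)}$ gives
$$\mathbf P\{\mathrm{Bin}(q,\theta)\le r\}\le2^re^{-q\theta/2}.\tag{6}$$

We use two further inequalities (Boucheron et al., 2013).

- *Chernoff.* A sum of independent $[0,1]$-valued variables with mean at most $\xi$ exceeds $t\ge\xi$ with probability at most $(e\xi/t)^t$.
- *Efron-Stein.* If $Z$ is a function of independent variables and $Z_d$ does not depend on the $d$-th one, then $\operatorname{Var}Z\le\sum_d\mathbf E(Z-Z_d)^2$.

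### A.2. The Resolution Limit

For $K>0$,
$$\mathbf Ee^{-K/L}=\int_0^\infty e^{-t}\,\mathbf P\{L\ge K/t\}\,dt.\tag{7}$$

**Lemma 11** *For every envelope, $w_n\to0$ and $W\ge\frac12\log n$. Moreover,*
$$nb(k)\le Ke^{K/k}\quad(K\ge W,\ k\ge1),\qquad nb(g)\le eW\quad(g\ge W).\tag{8}$$
*If $b(k)=O(k^{-\gamma})$, then $W=O(n^{1/(1+\gamma)})$.*

**Proof** The first claim follows from (1) by dominated convergence. The second follows from $W\ge ne^{-W}$, and (8) follows from $W\ge nb(k)e^{-W/k}$. For the last claim, (7) gives $W/n=O(W^{-\gamma})$. ■

### A.3. Sources with Bursts

Let $(Y_i)$ be i.i.d. For each *level* $l$, take an independent i.i.d. sequence that has a *trigger*, possibly carrying a label, with probability $\rho_l$ at each time.

**Lemma 12** *Suppose that $X_i$ is a fixed function of $Y_i$ and of the level-$l$ sequences on the windows $(i-k_l,i]$. Then $X$ is stationary and, for $t\ge1$,*
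$$\beta(t)\le2\sum_{l:\,k_l>t}k_l\rho_l .$$

**Proof** Resample all trigger variables at times $\le0$. This gives a copy of $(X_i)_{i\ge t}$ that is independent of the past. The copy equals the original unless, for some $l$, one of the two versions has a level-$l$ trigger in $(t-k_l,0]$. ■

### A.4. Regular Variation

Let $p$ be regularly varying with index $\alpha\in(0,1)$, and put $\nu_n=\nu(1/n)$. Then $T$ is regularly varying with index $1-1/\alpha$, and
$$\sum_{j:\,p_j\le x}p_j\sim\frac{\alpha}{1-\alpha}x\nu(x),\qquad T(\nu_n)\sim\frac{\alpha}{1-\alpha}\frac{\nu_n}{n},\qquad \nu(p_k)\sim k\tag{9}$$
(Gnedin et al., 2007). Extend $T$ by $T(x)=T(\lfloor x\rfloor)$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $T(x/y)/T(x)=O((1+y)^{1/\alpha})$, uniformly in $x,y>0$.

For i.i.d. samples from $p$, the ratio $nM_{n,0\to r}/\nu_n$ converges almost surely to a finite constant (Ohannessian and Dahleh, 2012, Proposition 7).

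## Appendix B. Proofs

### B.1. Proofs of Section 2

**Proof [Theorem 4]** As in Mossel and Ohannessian (2019), we exhibit sources that produce the same sample but have different targets. We work along a subsequence on which $u_n\le aw$, where $a\ge1$ is fixed and $w=w_n$. Throughout, $n$ is large.

*Parameters.* There is a $t\ge1$ with $\mathbf P\{L\ge W/t\}\ge we^{t/2}/4$. Otherwise (1) and (7) would give $w\le\frac w4(e^{1/2}+2e^{-1/2})<w$. Put $k=\lceil W/t\rceil$. Then
$$b(k-1)\ge we^{t/2}/4,\qquad t\le2\log(4/w)\le5W,\qquad W/t\le k\le6W/t .$$
We distinguish two cases.

- *Case 1: $k>r$.* Put $\lambda=t/100$ and $s=0$.
- *Case 2: $k\le r$.* Here $W\le rt\le3r\log n$. Reset $k=1$, and put $\lambda=\frac14\log n$ and $s=r$.

Let $\zeta=e^{-\lambda}\lambda^s/s!$, $J=\lceil1/\zeta\rceil$ and $\rho=J\lambda/n$. In both cases,
$$1\le J\zeta\le2,\qquad \lambda\ge\frac1{100},\qquad \frac{W}{100(r+1)}\le k\lambda\le\frac W2 .$$
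In Case 1, $2k\rho\le we^\lambda/4\le b(k-1)$ and $e^\lambda\le(4/w)^{1/50}$. In Case 2, $J\le2n^{1/4}$. Hence $k\rho$, $\lambda\rho$ and $\lambda^2/n$ tend to zero in both cases.

*Sources.* The law of $Y_i$ gives probability $1/(100n)$ to each of a number of *light* symbols, whose total mass lies in $[6aw,7aw]$. It gives the remaining mass to one *common* symbol.

There are $J$ further symbols, called *labels*. At each time there is at most one trigger, and each label is triggered with probability $\lambda/n$. Let $X_i$ be the label of the latest trigger in $(i-k,i]$, and let $X_i=Y_i$ if there is none. Call this model $Q$.

In the model $Q_l$, the trigger probability of label $l$ is lowered to $1/(200n)$. The other outcomes, including the absence of a trigger, keep their relative proportions. By Lemma 12, all these sources belong to $\mathcal S(b)$.

Since $k\rho\to0$, in each model the stationary mass of a label is $1+o(1)$ times $k$ times its trigger probability. The mass of any other symbol is $1+o(1)$ times its mass under $Y$.

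*A typical event.* Under $Q$, a given label occurs at most $r$ times with probability at most $(1+o(1))\zeta$. In Case 2, this is the binomial estimate with $\lambda\to\infty$.

In Case 1, condition on the set $\mathcal T$ of times in $[1,n]$ at which other labels are triggered. At least $n-r-(r+1)|\mathcal T|$ times $i\in[1,n-r]$ have $[i,i+r]\cap\mathcal T=\emptyset$. A trigger of the given label at such a time produces $r+1$ occurrences. The probability in question is thus at most
$$\mathbf E\exp\Big(-\frac\lambda n\big(n-r-(r+1)|\mathcal T|\big)\Big)\le \exp\Big(-\lambda+\frac{r\lambda}n+n\rho\big(e^{(r+1)\lambda/n}-1\big)\Big)\sim\zeta .$$

By Markov's inequality, with probability at least $0.9$, at most $30$ labels occur at most $r$ times. With probability at least $0.98$, at least half of the light symbols are unseen. The common symbol occurs more than $r$ times with probability tending to one. Writing $M^Q$ for the target computed with the marginal of $Q$, we see that
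$$H=\{2aw\le M^Q\le22aw\}$$
has $Q$-probability at least $0.88-o(1)$.

*Confusion.* Let $E_l$ be the event that label $l$ has exactly $s$ triggers at the times $2-k,\dots,n$. The multinomial formula gives $Q(E_l)\sim\zeta$ and $Q(E_l\cap E_{l'})\sim\zeta^2$ for $l\ne l'$. The second moment inequality yields $Q(\bigcup_lE_l)\ge\frac12-o(1)$, so
$$Q\Big(H\cap\bigcup_lE_l\Big)\ge\frac13 .\tag{10}$$
Also, $Q_l(E_l)$ is bounded below by a positive constant depending only on $r$. Given $E_l$, the sample has the same law under $Q$ and $Q_l$.

On $E_l$, label $l$ occurs at most $r$ times. On $H\cap E_l$ we therefore have
$$M^Q-M^{Q_l}=\frac kn\Big(\lambda-\frac1{200}\Big)+o(w)\in\Big[\frac{w}{300(r+1)},\ w\Big].\tag{11}$$
In particular, both targets are at least $u_n$.

For an estimator $\hat M$ and a model $R$, let $F_R=\{M^R\ge u_n,\ |\hat M/M^R-1|>\epsilon\}$. Suppose that $R(F_R)\le\epsilon$ for each of our models. Then
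$$Q\Big(F_Q\cup\bigcup_l(E_l\cap F_{Q_l})\Big)\le\epsilon+\sum_lQ(E_l)\frac{\epsilon}{Q_l(E_l)}=O(\epsilon).$$
For small $\epsilon$, (10) gives an outcome in some $H\cap E_l$ on which $\hat M$ approximates both targets. On that outcome $M^Q-M^{Q_l}\le44a\epsilon w$. This contradicts (11) once $\epsilon$ is small in terms of $a$ and $r$. ■

### B.2. Proofs of Section 3

**Proof [Theorem 5]** Implied constants depend only on $r$. We may assume $V\ge K$. Put $\bar k=\sqrt{KV}$. By (2), $m\mathbf E[S_1\mathbf 1\{S_1>K\}]\le eK$. Hence
$$\mathbf ES_1\le2K,\qquad \mathbf P\{\max_dS_d>\bar k\}\le e\sqrt{K/V}.\tag{12}$$

*Trimming.* For integers $1\le k\le\bar k$, let
$$\mu(j,k)=m\,\mathbf E[C_1(j)\mathbf 1\{S_1=k\}].$$
For $B\subset A$, put $\mu_k(B)=\sum_{j\in B}\mu(j,k)$, $\mu_{\ge k}(B)=\sum_{k'\ge k}\mu_{k'}(B)$, and $\mu(B)=\mu_{\ge1}(B)$. Then
$$0\le N-\mu(U)\le eK.\tag{13}$$
For a function $f(j,k)$, write $\mu(f)=\sum\mu(j,k)f(j,k)$ and $\|f\|=\sum k\,\mu(j,k)|f(j,k)|$.

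Let $\phi_B(k)$ be the largest $\phi\in[0,1]$ with $\phi\,\mu_k(B)\le(2V-\mu_{\ge k+1}(B))_+$, and put $f_B(j,k)=\mathbf 1_B(j)\phi_B(k)$. Downward induction on $k$ gives
$$\sum_{k'\ge k}\sum_j\mu(j,k')f_B(j,k')=\min\{2V,\mu_{\ge k}(B)\}.\tag{14}$$

Let $B'\subset B$. Summing (14) over $k$ shows that $\|f_{B'}\|\le\|f_B\|$. Also $\phi_{B'}\ge\phi_B$, so $(f_B-f_{B'})_+=f_B\mathbf 1_{B\setminus B'}$. These two facts give
$$\|f_B-f_{B'}\|\le2\|f_B\mathbf 1_{B\setminus B'}\|.\tag{15}$$

Let $\lambda_j=m\mathbf P\{C_1(j)\ge1\}$, and define $U_{de}$ by leaving out documents $d$ and $e$. We claim that, for $B=U_d$ or $B=U_{de}$,
$$\mathbf E\|\lambda f_B\|=O(KV).\tag{16}$$
By (14), the pairs with $k\lambda_j\le8K$ contribute at most $16KV$. For the other pairs, (6) gives
$$\lambda_j\mathbf P\{j\in B\}\le2^r\lambda_je^{-\lambda_j/4}\le3\cdot2^re^{-\lambda_j/8}\le3\cdot2^re^{-K/k}.$$
By (2), they contribute at most $3\cdot2^r\bar kK$. Since $\bar k\le V$, this proves (16).

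*Variance.* Put $Z_d(f)=\sum_jC_d(j)f(j,S_d)$ when $1\le S_d\le\bar k$, and $Z_d(f)=0$ otherwise. For deterministic $f$ with $|f|\le1$, the variable $\bar Z_d(f)=Z_d(f)-\mu(f)/m$ is centered, and
$$\mathbf E\bar Z_d(f)^2\le\mathbf E[S_dZ_d(|f|)]=\|f\|/m .$$
Let $Y_d=\bar Z_d(f_{U_d})$. Since $U_d$ is independent of $C_d$, we have $\mathbf EY_d^2\le2V\bar k/m$.

For the covariances we use the classical device of deleting two observations (Rogers and Wagner, 1978), which Skorski (2026) also applies to blocks. For $d\ne e$, write
$$Y_d=\bar Z_d(f_{U_{de}})+R_{de},\qquad R_{de}=\bar Z_d(f_{U_d}-f_{U_{de}}).$$
Both terms are centered given the documents other than $d$, and the first does not involve $C_e$. It follows that $\mathbf E[Y_dY_e]=\mathbf E[R_{de}R_{ed}]\le\mathbf ER_{de}^2$.

Every symbol of $U_{de}\setminus U_d$ occurs in document $e$, which is independent of $U_{de}$. By (15) and (16),
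$$\mathbf ER_{de}^2\le\frac2m\mathbf E\|f_{U_{de}}\mathbf 1\{C_e\ge1\}\|=\frac2{m^2}\mathbf E\|\lambda f_{U_{de}}\|=O(KV/m^2).$$
Therefore
$$\mathbf E\Big(\sum_dY_d\Big)^2=O(V\bar k).\tag{17}$$

*Bias.* On $\{N\le V\}$, equation (14) gives $\mu(U)\le\mu(f_{U_d})\le\mu(U)+\mu(U_d\setminus U)$. A symbol of $U_d\setminus U$ occurs in document $d$ and in at most $r$ others. It therefore lies in at most $r+1$ of these sets. By (12),
$$0\le\frac1m\sum_d\mu(f_{U_d})-\mu(U)\le(r+1)\mathbf ES_1\le2(r+1)K.\tag{18}$$

*Cost of trimming.* Let $\kappa_d$ be the largest $k$ with $\mu_{\ge k}(U_d)>2V$, or zero if there is none. Since $\phi_{U_d}(k)=1$ for $k>\kappa_d$, whenever $S_d\le\bar k$ we have
$$0\le\sum_{j\in U_d}C_d(j)-Z_d(f_{U_d})\le\kappa_d .\tag{19}$$
Suppose that $\kappa_d\ge1$ and $N\le V$. By (14), $f_{U_d}$ has $\mu$-mass $2V$ on the pairs with $k\ge\kappa_d$. At most $V$ of this mass lies on $U$, and the rest lies on symbols occurring in document $d$. Thus $\kappa_dV\le\|f_{U_d}\mathbf 1\{C_d\ge1\}\|$. Independence and (16) give
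$$\mathbf E\Big[\mathbf 1\{N\le V\}\sum_d\kappa_d\Big]=O(K).\tag{20}$$

On $\{N\le V,\ \max_dS_d\le\bar k\}$, equations (13), (18) and (19) show that
$$|\hat N-N|\le\Big|\sum_dY_d\Big|+\sum_d\kappa_d+O(K).$$
Apply Chebyshev's inequality with (17) to the first term, and Markov's inequality with (20) to the rest. Together with (12), this proves the theorem. ■

For the rest of this subsection, the source belongs to $\mathcal S(b)$, $b(k)=O(k^{-\gamma})$, $g\ge W$, and $n$ is large. Implied constants may depend on $b$, $r$ and the accuracy parameter, and on nothing else. Let $U^0$ be the set of symbols occurring at most $r$ times in the union of the $2m$ blocks. Clearly $p(U^0)\ge M$.

**Lemma 13 (Discarding the Gaps)** *For fixed $\eta\in(0,1/2)$,*
$$\mathbf P\{p(U^0)-M>2\eta(M+1/n)\}=O(W/g+\log^{-2}n).$$

**Proof** The gaps may depend strongly on the blocks next to them, so we widen them in stages. Let $\bar t=\lceil\log_2n\rceil+1$. For $0\le t\le\bar t$, obtain $I_d^t$ by removing $tg$ positions from each end of $I_d$. Let $D_t$ be the complement of $\bigcup_dI_d^t$ in $[1,n]$. Let $U^t$ be the set of symbols occurring at most $r$ times in $\bigcup_dI_d^t$. The sets $U^t$ increase with $t$.

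Put $\theta_j=\mathbf P\{j\in\{X_1,\dots,X_g\}\}$. Call $j$ *frequent* if $\theta_j>\theta^*:=8\log n/(m\Lambda)$. Since $\sum_j\theta_j\le g$, there are at most $n$ frequent symbols. The union of the $I_d^{\bar t}$ contains between $m\Lambda/2$ and $n/g$ intervals of length $g$ at mutual distances at least $g$. By Lemma 10, (6) and (8),
$$\mathbf P\{U^{\bar t}\text{ contains a frequent symbol}\}\le2^r/n+eW/g.\tag{21}$$

Put $y_t=p(U^t)+1/n$. For $t<\bar t$, define
$$\xi_t=\frac{p\{j\in U^{t+1}:\ j\text{ is not frequent and occurs in }D_t\}}{y_{t+1}}\in[0,1].$$
The components of $D_t$ and the blocks $I_d^{t+1}$ form at most $4m+1$ intervals at mutual distances at least $g$. Under their product law, $U^{t+1}$ is independent of the observations in $D_t$. The components of $D_t$ can be cut into at most $2m(2t+1)+2\Lambda\le4m(t+1)$ intervals of length at most $g$. Hence
$$\mathbf E\xi_t\le4m(t+1)\theta^*+(4m+1)b(g)=O\big((t+1)\log n/\Lambda\big).$$
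Summing over $t$ gives $\mathbf E\sum_t\xi_t=O(\log^{-2}n)$.

Because $1/n\le y_t\le2$, some $t<\bar t$ satisfies $y_{t+1}\le2y_t$. A symbol of $U^t$ with more than $r$ occurrences in the full sample must occur in $D_t$. Outside the event in (21), this value of $t$ gives
$$1-\frac{M+1/n}{y_0}\le1-\frac{M+1/n}{y_t}\le2\xi_t .$$
By Markov's inequality, $2\sum_t\xi_t\le\eta$ except with probability $O(\log^{-2}n)$. In that case $y_0\le(M+1/n)/(1-\eta)$, which proves the lemma. ■

Put $c=\min\{1/128,\gamma/8\}$.

**Lemma 14 (Screening)** *Suppose that the $2m$ blocks are independent copies of $(X_1,\dots,X_h)$. Let $A$ be the set of symbols occurring at most $r$ times in the last $m$ blocks. Then*
$$\mathbf P\{p(U^0)\le m^{-1/8},\ p(A)>m^{-c}\}=O(m^{-c}).$$

**Proof** Put $\vartheta_j=\mathbf P\{j\in\{X_1,\dots,X_h\}\}$ and $k=\lceil m^{1/4}\rceil$. Split the alphabet into
$$F_1=\{j:\vartheta_j>m^{-3/4}\},\qquad F_2=\{j\notin F_1:hp_j>2k\vartheta_j\},$$
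and the remaining set $F_3$. By (6), $\mathbf Ep(A\cap F_1)\le2^r\exp(-m^{1/4}/2)$.

In a block containing $j$, all but at most $k$ of its occurrences are followed by another one at lag at least $k$. Taking expectations,
$$hp_j\le k\vartheta_j+h\,\mathbf P\{X_0=j,\ j\in\{X_k,\dots,X_{k+h-1}\}\}.$$
Sum over $F_2$, and apply the definition of $\beta(k)$ to the union of these disjoint events. This gives $p(F_2)/2\le m^{-3/4}p(F_2)+b(k)$. Thus $p(F_2)\le4b(k)=O(m^{-\gamma/4})$.

Let $Z=p(U^0\cap F_3)$, and let $Z_d$ be its value when block $d$ is omitted. Since $hp_j\le4m^{-1/2}$ on $F_3$, we have $0\le Z_d-Z\le4m^{-1/2}$. As in (18), $\sum_d(Z_d-Z)\le r+1$. The Efron-Stein inequality gives $\operatorname{Var}Z=O(m^{-1/2})$.

If $\mathbf EZ\ge2m^{-1/8}$, Chebyshev's inequality gives $\mathbf P\{p(U^0)\le m^{-1/8}\}=O(m^{-1/4})$, and we are done. Otherwise, note that
$$\mathbf EZ\ge\sum_{j\in F_3}p_j(1-\vartheta_j)^{2m}\ge\sum_{j\in F_3}p_je^{-4m\vartheta_j}.$$
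By (6) and Hölder's inequality,
$$\mathbf Ep(A\cap F_3)\le2^r\sum_{j\in F_3}p_je^{-m\vartheta_j/2}\le2^r(\mathbf EZ)^{1/8}=O(m^{-1/64}).$$
Hence $\mathbf Ep(A)=O(m^{-2c})$, and Markov's inequality finishes the proof. ■

**Lemma 15 (Document Sizes)** *Let $A$ be a deterministic set with $p(A)\le m^{-c}$, and let $S=\#\{1\le i\le h:X_i\in A\}$. Put $t=\lceil4/c\rceil$, $K_0=\max\{W,g/\log^4n\}$ and $K=16tK_0$. Then $m\mathbf E[Se^{-K/S}]\le K$.*

**Proof** Let $k\ge K_0/\log n$ be an integer. Then $h/k\le\Lambda^2$, so $\mathbf ES/k\le m^{-c/2}$.

Cut $[1,h]$ into intervals of length $k$, the last possibly shorter. Apply Lemma 10 separately to the odd intervals and to the even intervals. The expected total number of altered positions is at most $hb(k)$. By Chernoff's bound, each of the two coupled counts exceeds $tk$ with probability at most $m^{-ct/2}\le m^{-2}$. Consequently,
$$\mathbf E(S-2tk)_+\le hb(k)+2hm^{-2}.$$
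Since $2mh\le n$ and $4h/m\le K_0$, equation (8) gives
$$m\mathbf E[S\mathbf 1\{S>4tk\}]\le2m\mathbf E(S-2tk)_+\le2K_0e^{K_0/k}.\tag{22}$$

Put $k_l=2^l\lceil K_0/\log n\rceil$ for $l\ge0$. Lemma 11 gives $k_0\le3K_0/\log n$. We split $m\mathbf E[Se^{-K/S}]$ according to the value of $S$.

- The range $S\le4tk_0$ contributes at most $ne^{-4K_0/k_0}\le1$.
- For $k_l<K_0$, the range $4tk_l<S\le8tk_l$ contributes at most $2K_0e^{-K_0/k_l}$, by (22). These terms sum to at most $2K_0$.
- The remaining range contributes at most $2eK_0$, by (22) at the first $k_l\ge K_0$.

The total is at most $1+8K_0\le K$. ■

**Proof [Theorem 6]** Write $\delta=\sqrt{W/g}+\log^{-2}n$, and apply Lemma 13 with $\eta=\epsilon/40$. Except with probability $O(\delta)$, the inequality $nM\le4V$ implies
$$0\le n(p(U^0)-M)\le\epsilon V/4 .$$
It remains to bound the probability of
$$\{np(U^0)\le5V,\ n|G(g)-p(U^0)|>3\epsilon V/4\}.\tag{23}$$
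This event depends only on the blocks. By Lemma 10, we may take the blocks to be independent, at a cost of $2mb(g)\le eW/g$.

Condition on the last $m$ blocks. This fixes the set $A$ of Lemma 14. For $j\in A$, let $r_j$ be $r$ minus the count of $j$ in those blocks. Take as documents the count vectors of the first $m$ blocks, restricted to $A$. In the notation of Theorem 5, $U=U^0$, $N=mh\,p(U^0)$, and $\hat N$ is the sum of the first $m$ counts in (3).

We verify (2) in two regimes.

- If $V>\Lambda^2g$, take $K=h\log n$. Since $S_1\le h$, condition (2) holds, and $K/V\le\log^{-4}n$.
- If $V\le\Lambda^2g$, then $5V/n\le m^{-1/8}$. By Lemma 14, we may restrict (23) to $\{p(A)\le m^{-c}\}$ at a cost of $O(m^{-c})=O(\delta)$. Lemma 15 then gives (2) with $\sqrt{K/V}=O(\delta)$.

Apply Theorem 5 with $5V$ and $\epsilon/20$. It shows that
$$\mathbf P\{np(U^0)\le5V,\ |\hat N-N|>\epsilon V/4\}=O(\delta).$$
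The same holds with the two halves exchanged. Outside these two events, $np(U^0)\le5V$ implies $2mh|G(g)-p(U^0)|\le\epsilon V/2$. Since $2mh\ge2n/3$, this excludes (23). ■

### B.3. Proofs of Section 4

**Proof [Theorem 7]** We may assume $u\ge4w_n$ and $\epsilon\le1/2$. For each power of two $V\in[nu/4,n]$, put $g(V)=\min\{V,g_{\max}\}$. By Lemma 11, $g(V)\ge W$ for large $n$. Apply Theorem 6 to all the pairs $(g(V),V)$. The exceptional probabilities sum to
$$O\Big(\sqrt{w_n/u}+\log n\,\sqrt{W/g_{\max}}+1/\log n\Big)=O\Big(\sqrt{w_n/u}+1/\log n\Big).$$

Suppose that no exceptional event occurs and that $M\ge u$. Let $V_1$ be the power of two with $2V_1<nM\le4V_1$. Then
$$nG(g(V_1))\ge nM-\epsilon V_1\ge V_1,$$
so $\hat g\ge g(V_1)$.

If $V_1\ge g_{\max}$, then $\hat g=g(V_1)$, and $|\hat M-M|\le\epsilon V_1/n\le\epsilon\hat M$. Otherwise $\hat g\ge V_1$, so $nM\le4\hat g$. The pair $(\hat g,\hat g)$ then gives $|\hat M-M|\le\epsilon\hat g/n\le\epsilon\hat M$.

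In both cases $|\hat M/M-1|\le2\epsilon$, which proves (5). The equivalence follows from (5) and Theorem 4. ■

**Proof [Theorem 8]** Clearly (b) implies (c).

*(a) implies (b).* Since $T$ is regularly varying with negative index, $b$ is polynomial. Fix $\eta>0$. By (7),
$$\frac{\mathbf Ee^{-\eta\nu_n/L}}{T(\nu_n)}=\int_0^\infty e^{-t}\,\frac{\mathbf P\{L\ge\eta\nu_n/t\}}{T(\nu_n)}\,dt .$$
By (a), the integrand tends to zero for each $t$. By Potter's bounds, it is $O(e^{-t}(1+t/\eta)^{1/\alpha})$. Dominated convergence and (9) give $n\mathbf Ee^{-\eta\nu_n/L}=o(\nu_n)$. Hence $W_n<\eta\nu_n$ eventually, and $w_n=o(\nu_n/n)$.

Now take a source in $\mathcal R(p,b)$. By (9), its symbols of probability at most $\eta/n$ have total mass asymptotic to $\frac\alpha{1-\alpha}\eta^{1-\alpha}\nu_n/n$. By the union bound, each of them is seen with probability at most $\eta$. With probability at least $1-2\eta$, at least half of their mass is therefore missing. Since $\eta$ is arbitrary, $M_{n,0}/w_n\to\infty$ in probability, and Theorem 7 applies.

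*(c) implies (a).* Suppose that $b(k)\ge4aT(k)$ for some $a>0$ and infinitely many $k$. Fix $r$ and an estimator. From these values of $k$ we will choose $k_1<k_2<\cdots$. Put
$$x_l=aT(k_l),\qquad\rho_l=x_l/k_l,\qquad n_l=\lceil1/p_{k_l}\rceil\ge k_l .$$
We require $x_1\le1/4$ and $x_{l+1}\le x_l/2$. By (9), $\nu_{n_l}\sim k_l$ and $n_l\rho_l\to a\alpha/(1-\alpha)$.

Let $(Y_i)$ be i.i.d. with law $p$, and let $z_1,z_2,\dots$ be new symbols. Level $l$ has triggers with probability $\rho_l$, and it *covers* time $i$ if it has a trigger in $(i-k_l,i]$. Almost surely, each time is covered by finitely many levels.

For $\sigma\in\{0,1\}^{\mathbb N}$, call level $l$ *active* if $\sigma_l=1$. If $Y_i=1$ and some active level covers $i$, put $X_i^\sigma=z_l$ for the largest such level $l$. Otherwise put $X^\sigma_i=Y_i$.

Each $X^\sigma$ belongs to $\mathcal R(p,b)$. Indeed, the symbols $j\ge2$ keep their probabilities, and only $O(\log(1/x))$ new symbols have mass at least $x$. If $l$ is the first level with $k_l>t$, Lemma 12 gives
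$$\beta(t)\le4x_l\le b(k_l)\le b(t).$$

We impose one more requirement on $k_l$. Consider the finitely many sources in which only levels below $l$ may be active. Each is finitely dependent, hence ergodic, and gives positive mass to symbol $1$ and to the symbol of each active level. Choose $k_l$ so large that, in each of these sources, all those symbols occur more than $r$ times in $[1,k_l]$ with probability at least $1-1/l$. The levels $l,l+1,\dots$ cover some time in $[1,k_l]$ with probability at most $4x_l$.

Now let $\sigma_l=0$, and obtain $\sigma'$ from $\sigma$ by activating level $l$. Build both sources from the same random variables, and consider three events.

1. Level $l$ covers no time in $[1,n_l]$. The probability of this tends to $\pi_0=e^{-a\alpha/(1-\alpha)}>0$.
2. In $X^\sigma_1,\dots,X^\sigma_{n_l}$, symbol $1$ and the symbols of all active levels below $l$ occur more than $r$ times. The probability of this tends to one, uniformly in $\sigma$.
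3. The cumulative rare probability of $Y_1,\dots,Y_{n_l}$ is at most $a'x_l$. For a large constant $a'$, the probability of this tends to one, by Appendix A.4.

On their intersection, the two samples coincide and $0<M^\sigma\le(a'+1)x_l$. Activating level $l$ multiplies the mass of every other symbol by at least $1-x_l$. For large $l$, it also gives the unseen symbol $z_l$ mass at least $p_1x_l/2$. Thus
$$\frac{M^{\sigma'}}{M^\sigma}\ge1-x_l+\frac{p_1}{2(a'+1)} .$$
There is consequently a fixed $\epsilon>0$ such that, on this intersection, the estimator has relative error greater than $\epsilon$ for at least one of the two sources.

Let $e_l(\sigma)$ be the probability of such an error for $X^\sigma$ at sample size $n_l$. Averaging over independent fair bits $\sigma$ gives
$$\liminf_l\mathbf E\,e_l(\sigma)\ge\pi_0/2 .$$
If the estimator were consistent for every $X^\sigma$, dominated convergence would make this limit zero. Hence (c) fails. ■

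**Proof [Corollary 9]** The $q$-gram source has envelope $b'(k)=b((k-q+1)_+)$, which is still $o(T(k))$. By the first part of the preceding proof, $b'$ is polynomial and its resolution limit $w_n'$ is $o(\nu_n/n)$.

Every $q$-gram whose first symbol is absent from $X_1,\dots,X_n$ is unseen. The missing mass of the $q$-grams is therefore at least $M_{n,0}$, and $M_{n,0}/w'_n\to\infty$ in probability. Theorem 7 gives consistency. ■
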